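# Optimal Information-Theoretic Generalization Bounds for Stochastic Convex Optimization via Nearly Unbiased Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that a mutual information bound, applied to a lossy description of the learner's output, attains the minimax rate on every convex Lipschitz learning problem with a bounded domain. Without compression, such bounds are known to fail for every optimal learner. With compression, the optimal rate was known only for particular instances. Our result follows from a converse to the principle that compressible algorithms generalize. Suppose that an algorithm minimizes a regularized empirical risk to accuracy $\varepsilon$, for any bounded loss, and has expected generalization error at most $\varepsilon$. Then its loss function has a randomized description that carries $O(n\varepsilon^2)$ nats about the $n$ training samples, has bounded variance, and has average absolute bias $O(\varepsilon)$ on both training and test points. The lossy bound is therefore tight, up to a universal constant, for every regularized empirical risk minimizer and every Gibbs algorithm. For gradient descent on convex problems, $O(1)$ nats suffice in every dimension.

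## I. Introduction and problem setup

Consider a sample $S=(Z_1,\dots,Z_n)$ of independent points drawn from a distribution $\mu$ on a data space $\mathcal Z$, a hypothesis space $\mathcal W$, and a loss $\ell:\mathcal Z\times\mathcal W\to[0,1]$. The *population risk* and *empirical risk* of a hypothesis $w$ are

$$
\mathcal L(w)=\mathbb E_{Z\sim\mu}[\ell(Z,w)],\qquad \hat{\mathcal L}(S,w)=\frac1n\sum_{i=1}^n\ell(Z_i,w).
$$

A learning algorithm is a Markov kernel $P_{W|S}$. Its expected *generalization error* is

$$
\overline{\mathrm{gen}}=\mathbb E\big[\mathcal L(W)-\hat{\mathcal L}(S,W)\big].
$$

The information-theoretic approach of Russo and Zou [1] and Xu and Raginsky [2] bounds $|\overline{\mathrm{gen}}|$ by $\sqrt{I(S;W)/(2n)}$. Steinke and Zakynthinou [3] refined it using conditional mutual information (CMI).

Stochastic convex optimization (SCO), in which the loss is convex and Lipschitz on a bounded convex set, has become the main test of these bounds. Uniform convergence fails there in high dimension, yet regularized empirical risk minimization and gradient descent (GD) learn at the minimax rate $1/\sqrt n$ [4]–[6]. Haghifam et al. [7] showed that the mutual information, CMI and PAC-Bayes bounds for GD can stay of constant order, even when applied to a Gaussian perturbation of its output. They left open whether another surrogate for the output could succeed. Livni [8] then showed that the mutual information of any accurate learner must grow with the dimension. Attias et al. [9] showed that excess risk $\varepsilon$ forces CMI of order $1/\varepsilon^2$ on some instance. Changing the algorithm therefore cannot repair the uncompressed bounds.

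Rate-distortion bounds [10], [11] measure instead the information in a lossy description of the output, and pay for its distortion. They overcome the known counterexamples individually. Sefidgaran and Zaidi [11] designed a quantizer for the instance of [7]. Sefidgaran, Nadjahi and Zaidi [12] used random projections to obtain $O(1/\sqrt n)$ on the instances of [8], [9], and $O(n^{-1/4})$ for generalized linear losses. These constructions use the special form of the loss. To our knowledge, it has remained open whether a lossy bound attains the minimax rate on *every* SCO problem.

**Contributions.** We answer this question affirmatively. Let $\mathcal B^\star$ be the best value of the lossy mutual information bound of Section II. For every algorithm that minimizes a regularized empirical risk to expected accuracy $\alpha$, we prove

$$
|\overline{\mathrm{gen}}|\;\le\;\mathcal B^\star\;\le\;C\big(|\overline{\mathrm{gen}}|+\alpha\big).
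$$

This holds for every bounded loss and every distribution, with no logarithmic factor. It gives $\mathcal B^\star=O(1/\sqrt n)$ for GD on all SCO problems, and $O(1/n)$ for empirical risk minimization under strong convexity. The underlying compression theorem also gives $O(1/\sqrt n)$ for every algorithm on generalized linear losses, as well as PAC-Bayes bounds of the same order.

The result concerns the value that the bound can attain. As in [10], [11], the description may depend on $\mu$. It need not be a point of $\mathcal W$ or be efficiently computable. The application to GD uses its known stability as an input.

The proof builds on several earlier ideas. Unbiased descriptions of bounded variance appear in [13], and [14] obtains them from covering numbers. Those works describe a whole class, which would require uniform convergence. We use instead the Bernoulli theorem of Bednorz and Latała [15], transferred from sets to distributions by block coding [10], [17] with a sequence-dependent codebook size [11]. Liu [17] obtained such a transfer for Gaussian processes. We also recall a recent prescribed-law form of the Bernoulli theorem by Liu and Zadik, and claim no novelty for that step (Lemma 3). The passage to population distances follows [16], [18]. Adaptive truncation is due to Ossiander [19], and the randomization over resolutions is that of [20].

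Section II defines the lossy bound, Section III states the converse, and Section IV gives applications. All proofs are in the appendices.

**Notations.** All spaces are standard Borel, all functions are measurable, and logarithms are natural. The letters $C,c>0$ denote universal constants that may change between occurrences. We write $\mu f=\int f\,d\mu$ and $\mu_Sf=\frac1n\sum_if(Z_i)$. The *mean loss function* of the algorithm is

$$
\ell_S(z)=\mathbb E[\ell(z,W)\mid S],
$$

so that $\overline{\mathrm{gen}}=\mathbb E[\mu\ell_S-\mu_S\ell_S]$.

## II. Compressibility in the mean

The distortion measure must be chosen with care. Suppose that it is the signed difference of the two generalization errors, as [10]–[12] allow. A constant surrogate then has rate zero and distortion $\overline{\mathrm{gen}}$, so tightness holds trivially. We impose a stronger requirement: the surrogate must reproduce the loss *point by point*, on average over its own randomness. Errors at different points or different samples cannot cancel.

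**Definition 1 (Surrogate).** A surrogate consists of a random variable $\hat W$, generated from $S$ and possibly $W$, and a bounded real function $\hat\ell(z,\hat w)$. Let $\hat\ell_S(z)=\mathbb E[\hat\ell(z,\hat W)\mid S]$. Its *rate*, *distortion*, *variance* and *range* are

$$
R=I(S;\hat W),\qquad D=\mathbb E\big[\mu|\ell_S-\hat\ell_S|+\mu_S|\ell_S-\hat\ell_S|\big],
$$

$$
V=\mathbb E\big[\mathrm{Var}_{Z\sim\mu}\,\hat\ell(Z,\hat W)\big],\qquad K=\sup_{z,z',\hat w}|\hat\ell(z,\hat w)-\hat\ell(z',\hat w)|.
$$

The associated bound is the in-expectation PAC-Bayes–Bernstein inequality [21] plus the distortion. It is also an instance of [11, Theorem 5].

**Proposition 1.** *Every surrogate of finite rate satisfies*

$$
|\overline{\mathrm{gen}}|\le D+2\sqrt{\frac{VR}{n}}+\frac{KR}{n}. \tag{1}
$$

We denote by $\mathcal B^\star$ the infimum of the right-hand side of (1) over all such surrogates.

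The next result shows that small generalization error alone does not make $\mathcal B^\star$ small. It also shows that the average over $\hat W$ in the definition of $D$ must be taken inside the absolute value.

**Proposition 2.** *The following hold for every $n$.*

*i. There are a problem and an algorithm with $\overline{\mathrm{gen}}=0$ and $\mathcal B^\star\ge1/12$.*

*ii. Let $D_{\rm abs}=\mathbb E|\ell(Z,W)-\hat\ell(Z,\hat W)|$ for a fresh point $Z$. There is an SCO problem on which every surrogate for the last iterate of GD, tuned as in Corollary 1, satisfies $D_{\rm abs}+\sqrt{VR/n}\ge c\,n^{-1/4}$.*

## III. A general converse to the lossy bound

### A. Arbitrary algorithms

The following quantity measures how well an output can fit a second sample that is paired with it as favorably as possible.

**Definition 2 (Coupled gap).** Let

$$
\Gamma=\sup\ \mathbb E\big[\mu\ell_S-\mu_{S'}\ell_S\big],
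$$

where the supremum is over all joint laws of $(S,S')$ with both marginals equal to $\mu^{\otimes n}$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge\max\{\Gamma,|\overline{\mathrm{gen}}|\}$. Then there is a finitely valued surrogate with*

$$
R\le Cn\varepsilon^2,\qquad V\le C,\qquad K\le 6/\varepsilon,\qquad D\le C\varepsilon .
$$

*In particular, $\mathcal B^\star\le C\max\{\Gamma,|\overline{\mathrm{gen}}|\}$.*

The description has a random size. With probability $2^{-k}$ it contains $k$ successively finer approximations of $\ell_S$, and the decoder returns $2^k$ times the last correction. Fine resolutions carry much information but are seldom sent.

### B. Regularized empirical risk minimizers

**Definition 3.** An algorithm is an *$\alpha$-minimizer* if there are a penalty $\Omega$ on distributions over $\mathcal W$, with $\Omega(P_{W|S})$ integrable, and a function $e\ge0$ with $\mathbb E\,e(S)\le\alpha$, such that for all samples $s$ and all distributions $\pi$,

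$$
\mu_s\ell_s+\Omega(P_{W|S=s})\le\mathbb E_{w\sim\pi}\hat{\mathcal L}(s,w)+\Omega(\pi)+e(s). \tag{2}
$$

The choice $\Omega=0$ gives approximate empirical risk minimization. The choice $\Omega(\pi)=\mathbb E_\pi r$ gives regularization by $r$. A multiple of $D_{KL}(\pi\|\pi_0)$ gives the Gibbs algorithm.

**Theorem 2.** *Every $\alpha$-minimizer satisfies $\Gamma\le\overline{\mathrm{gen}}+\alpha$. Consequently,*

$$
|\overline{\mathrm{gen}}|\le\mathcal B^\star\le C\big(|\overline{\mathrm{gen}}|+\alpha\big).
$$

The first assertion is the cyclical monotonicity familiar from optimal transport: a minimizer already pairs outputs with samples in the most favorable way.

## IV. Applications

### A. Stochastic convex optimization

Let $\mathcal W\subset\mathbb R^d$ be closed and convex, with diameter at most $1$. Let each $\ell(z,\cdot)$ be convex, with subgradients of norm at most $1$. Every convex Lipschitz problem on a bounded domain takes this form, with values in $[0,1]$, after subtracting $\ell(z,w_0)$ and applying an affine rescaling.

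**Corollary 1.** *The following hold for every $d$, every such loss and every $\mu$.*

*i. Run projected subgradient descent on $\hat{\mathcal L}(S,\cdot)$ for $T=n^2$ steps of size $\eta=n^{-3/2}$. Both the last and the averaged iterate have a surrogate with*

$$
I(S;\hat W)\le C,\qquad V\le C,\qquad K\le6\sqrt n,\qquad D\le C/\sqrt n .
$$

*Hence $\mathcal B^\star\le C/\sqrt n$.*

*ii. If $r$ is continuous and $\hat{\mathcal L}(s,\cdot)+r$ is $\lambda$-strongly convex for every $s$, then its minimizer has $\mathcal B^\star\le C/(\lambda n)$.*

Adding the optimization error to the bound of part i gives the minimax excess risk $O(1/\sqrt n)$. CMI never exceeds mutual information, so this surrogate also has CMI $O(1)$. By [9], the uncompressed output of an optimal learner can require $\Omega(n)$.

### B. Uniform convergence and generalized linear losses

Let $\mathfrak R_n=\mathbb E\sup_w\frac1n\sum_i\sigma_i\ell(Z_i,w)$ be the Rademacher complexity of the loss class.

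**Corollary 2.** *Every algorithm satisfies $\mathcal B^\star\le C\,\mathfrak R_n$. In particular, $\mathcal B^\star\le C/\sqrt n$ if $\ell(z,w)=\varphi_z(\langle w,x_z\rangle)$ with each $\varphi_z$ 1-Lipschitz and $\|w\|_2,\|x_z\|_2\le1$.*

### C. PAC-Bayes bounds

**Corollary 3.** *Let $\delta\in(0,1)$, and suppose that $\varepsilon$ in Theorem 1 also satisfies $n\varepsilon^2\ge\log(1/\delta)$. Then, with probability at least $1-\delta$, the gap $\mu\ell_S-\mu_S\ell_S$ is at most*

$$
(\mu+\mu_S)|\ell_S-\hat\ell_S|+\frac\varepsilon6\,\mathbb E\big[\mathrm{Var}_Z\hat\ell(Z,\hat W)\mid S\big]+\frac{6\big(D_{KL}(P_{\hat W|S}\|P_{\hat W})+\log(1/\delta)\big)}{n\varepsilon}.
$$

*This expression has expectation at most $C\varepsilon$.*

For GD and fixed $\delta$, this is a lossy PAC-Bayes bound of expected size $O(1/\sqrt n)$ on every SCO problem.

## V. Conclusion and future works

For regularized empirical risk minimizers, generalization and compressibility in the mean are equivalent up to a universal constant. The lower bounds of [7]–[9] concern information in the output that a nearly unbiased description of its losses can discard.

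Two questions remain. Our surrogate uses $\mu$, and we do not determine what is possible without knowledge of the instance. It would also be useful to have an efficient encoder, and a proof of its rate that does not start from a known generalization bound.

## References

[1] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," AISTATS, 2016.

[2] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," NeurIPS, 2017.

[3] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," COLT, 2020.

[4] O. Bousquet and A. Elisseeff, "Stability and generalization," JMLR, 2002.

[5] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Stochastic convex optimization," COLT, 2009.

[6] R. Bassily, V. Feldman, C. Guzmán and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," NeurIPS, 2020.

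[7] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy and G. K. Dziugaite, "Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization," ALT, 2023.

[8] R. Livni, "Information theoretic lower bounds for information theoretic upper bounds," NeurIPS, 2023.

[9] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy, "Information complexity of stochastic convex optimization," ICML, 2024.

[10] M. Sefidgaran, A. Gohari, G. Richard and U. Şimşekli, "Rate-distortion theoretic generalization bounds for stochastic learning algorithms," COLT, 2022.

[11] M. Sefidgaran and A. Zaidi, "Data-dependent generalization bounds via variable-size compressibility," arXiv:2303.05369.

[12] M. Sefidgaran, K. Nadjahi and A. Zaidi, "Tighter CMI-based generalization bounds via stochastic projection and quantization," NeurIPS, 2025.

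[13] A. Daniely and E. Granot, "Generalization bounds for neural networks via approximate description length," NeurIPS, 2019.

[14] A. Daniely and G. Katzhendler, "Approximate description length, covering numbers, and VC dimension," preprint, 2022.

[15] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," Annals of Mathematics, 2014.

[16] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, 2021.

[17] J. Liu, "Simple and sharp generalization bounds via lifting," preprint, 2025.

[18] W. Bednorz and R. Martynek, "The suprema of infinitely divisible processes," Annals of Probability, 2022.

[19] M. Ossiander, "A central limit theorem under metric entropy with $L_2$ bracketing," Annals of Probability, 1987.

[20] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," Operations Research, 2015.

[21] Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor and P. Auer, "PAC-Bayesian inequalities for martingales," IEEE Transactions on Information Theory, 2012.

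[22] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," ICML, 2013.

# Appendices

Appendix A states the main external theorem and four lemmas. Appendix B proves the results of the paper, followed by the lemmas.

## Appendix A. Auxiliary results

Throughout, $\sigma$ and $\tau$ denote uniformly distributed sign vectors. The following is [15, Theorem 1.1] combined with the majorizing measure theorem [16].

**Theorem A.** *There is a universal constant $C_0$ with the following property. Let $\mathcal T\subset\mathbb R^M$ be finite and nonempty, and let $b(\mathcal T)=\mathbb E\max_{t\in\mathcal T}\langle\sigma,t\rangle$. There are nonempty sets $\mathcal N_j\subset\mathbb R^M$, $j\ge0$, with $|\mathcal N_j|\le2^{2^j}$, such that every $t\in\mathcal T$ can be written as $t'+t''$ with*

$$
\|t'\|_1+\sum_{j\ge0}2^{j/2}\,\mathrm{dist}_2(t'',\mathcal N_j)\le C_0\,b(\mathcal T).
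$$

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be i.i.d. with law $\nu$, and let $I(Y_1,\dots,Y_n;\hat W)\le R$. Suppose that $|\xi|\le K$, that $\nu\xi(\cdot,\hat w)=0$ for all $\hat w$, and that $\mathbb E\,\nu[\xi(\cdot,\hat W)^2]\le V$. Then*

$$
\Big|\mathbb E\,\frac1n\sum_i\xi(Y_i,\hat W)\Big|\le2\sqrt{VR/n}+KR/n .
$$

Let $f_S=\ell_S-\mu\ell_S$, which takes values in $[-1,1]$. Call $(Y,\sigma)$ a *signed sample* if $Y\sim\mu^{\otimes n}$ and $\sigma$ is uniform and independent of $Y$. The pair may depend on $S$ arbitrarily.

**Lemma 2.** *Every signed sample satisfies*

$$
\mathbb E\sum_i\sigma_if_S(Y_i)\le2n\Gamma+\mathbb E\sum_if_S(Y_i).
$$

For a finitely valued random vector $X\in\mathbb R^n$ with independent copy $X'$, define

$$
\beta(X)=\max\mathbb E\langle\sigma,X\rangle,\qquad\rho_k(x,x')=\sum_i\min\{4^k(x_i-x_i')^2,1\},
$$

$$
\Phi_k(X)=-\mathbb E\log\mathbb E\big[e^{-\rho_k(X,X')}\mid X\big].
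$$

The maximum is over all couplings of $\sigma$ and $X$.

**Lemma 3.** $\displaystyle\sum_{k\ge0}2^{-k}\Phi_k(X)\le40\,C_0\,\beta(X)$.

The last lemma is a coupling form of the contraction principle.

**Lemma 4.** *Let $(Y,\tau)$ be a signed sample and $X\in\mathbb R^n$ a bounded random vector. On an extension of the probability space, there is a signed sample $(Y,\sigma)$ with $\mathbb E\sum_i\sigma_iX_i\ge\mathbb E\sum_i\tau_i|X_i|$.*

## Appendix B. Proofs

### A. Proof of Proposition 1

Replacing $\ell_S$ by $\hat\ell_S$ in $\mathbb E[\mu\ell_S-\mu_S\ell_S]$ changes it by at most $D$. Apply Lemma 1 with $\xi(z,\hat w)=\mu\hat\ell(\cdot,\hat w)-\hat\ell(z,\hat w)$. ∎

### B. Proof of Proposition 2

*1) Part i.* Let $\mathcal W=\{0,1\}^n$ and $Z=(A,\Xi)$. Here $A$ is a fair bit, and $\Xi$ is an independent uniform subset of $\mathcal W$ of size $2^{n-1}$. Let $\ell(Z,w)=\mathbf 1\{w\in\Xi\}$ and $W=(A_1,\dots,A_n)$. Since $W$ is independent of the sets, $\overline{\mathrm{gen}}=0$.

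Now draw $S'\sim\mu^{\otimes n}$ and choose $W$ uniformly among its empirical risk minimizers. By symmetry, $W$ is uniform. Form $S$ from the bits of $W$ and fresh sets, and then generate $\hat W$ from $S$. The triple $(S,W,\hat W)$ has its original law, and $I(S';\hat W)\le R$.

The minimal empirical risk on $S'$ is always at most $1/2$. The number of hypotheses with empirical risk zero has mean $1$ and second moment at most $2$, so it is positive with probability at least $1/2$. Hence $\mathbb E[\mu\ell_S-\mu_{S'}\ell_S]\ge1/4$.

Given $Z_i'$, the law of $W$ is invariant under the permutations of $\mathcal W$ that preserve $\Xi_i'$. Each value of $W$ thus has conditional probability at most $2^{1-n}$. The law of $(S,Z_i')$ therefore has density at most $2$ with respect to the product of its marginals, so $\mathbb E\mu_{S'}|\ell_S-\hat\ell_S|\le2D$. Lemma 1, applied to $S'$, gives

$$
1/4\le3D+2\sqrt{VR/n}+KR/n .
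$$

*2) Part ii.* Let $d=\lceil\sqrt n\rceil$, $a=1/(2\sqrt d)$ and $\mathcal W=[-a,a]^d$. Let $Z=(\zeta,\xi,j)$ be uniform on $\{\pm1\}^2\times\{1,\dots,d\}$, and put $\ell(Z,w)=\frac12+\frac14\zeta+\frac12\xi w_j$.

Let $M_j$ be the sum of $\xi$ over the samples with index $j$. Started at $0$, GD returns

$$
W_j=-\mathrm{sign}(M_j)\min\{|M_j|/(2\sqrt n),\,a\}.
$$

We have $\mathbb EM_j^2=n/d$ and $\mathbb EM_j^4\le4(n/d)^2$. The Paley–Zygmund inequality gives $\mathbb P(|W_j|\ge a/2)\ge1/8$, so $\mathbb E|W_j|\ge a/16$. By symmetry, we may write $W_j=\sigma_j|W_j|$ with $\sigma$ uniform and independent of the magnitudes, using fresh signs for zero coordinates.

Put $\hat w_j=2\mathbb E_Z[\xi\hat\ell(Z,\hat W)\mid j]$, and let $\hat\sigma_j\in\{\pm1\}$ be its sign. The Donsker–Varadhan inequality and Hoeffding's lemma, applied conditionally on the magnitudes, give $\mathbb E\sum_j|W_j|\sigma_j\hat\sigma_j\le a\sqrt{2dR}$. Therefore

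$$
2D_{\rm abs}\ge\frac1d\sum_j\mathbb E|W_j-\hat w_j|\ge\frac1{2d}\sum_j\mathbb E\big[|W_j|(1-\sigma_j\hat\sigma_j)\big]\ge\frac a2\Big(\frac1{16}-\sqrt{\frac{2R}d}\Big).
$$

If $D_{\rm abs}\ge a/128$, the claim holds. Otherwise $R\ge d/2048$ and $\sqrt V\ge\mathbb E[\zeta\hat\ell(Z,\hat W)]\ge\frac14-D_{\rm abs}\ge\frac18$. Then $\sqrt{VR/n}\ge cn^{-1/4}$. ∎

### C. Proof of Theorem 1

*1) Approximations at all resolutions.* The space $L_1(\mu)$ is separable. Hence there are a finite family of simple functions $\mathcal Z\to[-1,1]$ and a member $F$ of this family, determined measurably by $S$, such that

$$
\mathbb E\,\mu|f_S-F|\le\varepsilon. \tag{3}
$$

Let $Q$ be the law of $F$. For $y\in\mathcal Z^n$, let $X^y=(F(y_1),\dots,F(y_n))$.

Take $Y\sim\mu^{\otimes n}$ independent of $S$. Given $Y=y$, draw $\sigma$ according to a coupling with $X^y$ that attains $\beta(X^y)$. Only finitely many distinct coupling problems occur, so this choice is measurable. Then $(Y,\sigma)$ is a signed sample and $\mathbb Ef_S(Y_i)=0$. Lemma 2 and (3) give

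$$
\int\beta(X^y)\,d\mu^{\otimes n}(y)=\mathbb E\sum_i\sigma_iF(Y_i)\le2n\Gamma+n\varepsilon\le3n\varepsilon. \tag{4}
$$

For $k\ge0$, let $\lambda_k=2^k\varepsilon$ and

$$
\bar\rho_k(f,f')=\mu\min\{\lambda_k^2(f-f')^2,1\},\qquad\phi_k=-\mathbb E\log\sum_{f'}Q(f')\,e^{-n\bar\rho_k(F,f')/2}.
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, any fixed $f,f'$ satisfy

$$
\mathbb E_Y\exp\Big(-\sum_i\min\{\lambda_k^2(f-f')^2(Y_i),1\}\Big)\le e^{-n\bar\rho_k(f,f')/2}.
$$

Jensen's inequality then gives $\phi_k\le\int\Phi_k(\varepsilon X^y)\,d\mu^{\otimes n}(y)$. By Lemma 3 and (4),

$$
\sum_{k\ge0}2^{-k}\phi_k\le120\,C_0\,n\varepsilon^2 .
$$

Set $F_0=0$. Given $S$, draw $F_1,F_2,\dots$ independently with

$$
\mathbb P(F_k=f'\mid S)\propto Q(f')\,e^{-n\bar\rho_k(F,f')/2}.
$$

Let $r_k=\mathbb ED_{KL}(P_{F_k|S}\|Q)$ for $k\ge1$, and $\delta_k=\mathbb E\bar\rho_k(F,F_k)$ for $k\ge0$. Direct substitution gives $r_k+n\delta_k/2=\phi_k$ for $k\ge1$. Also $\delta_0\le\varepsilon^2$. Thus

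$$
\sum_{k\ge1}2^{-k}r_k\le Cn\varepsilon^2,\qquad\sum_{k\ge0}2^{-k}\delta_k\le C\varepsilon^2. \tag{5}
$$

*2) The surrogate.* For $k\ge1$, define the truncated correction

$$
\Delta_k(z)=\big(F_k(z)-F_{k-1}(z)\big)\,\mathbf 1\big\{|F_j(z)-F_{j-1}(z)|\le3/\lambda_j\ \text{ for all }1\le j\le k\big\}.
$$

It is determined by $F_1,\dots,F_k$, and $|\Delta_k|\le3/\lambda_k$.

Fix $J\ge1$ with $2^J\ge\varepsilon^{-2}$. Let $N$ be independent of everything else, with $\mathbb P(N=k)=2^{-k}$ for $1\le k\le J$ and $\mathbb P(N=0)=2^{-J}$. Choose $q\in(0,1/2]$ whose binary entropy is at most $n\varepsilon^2$. Given $S$, let $\chi$ be an independent Bernoulli variable with mean $q\,\mu\ell_S$. With $\Delta_0=0$, put

$$
\hat W=(N,F_1,\dots,F_N,\chi),\qquad h(z,\hat W)=2^N\Delta_N(z),\qquad\hat\ell=h+\chi/q .
$$

The $F_k$ are conditionally independent given $S$, so $I(S;F_1,\dots,F_k)\le r_1+\dots+r_k$. By (5),

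$$
R\le H(\chi)+\sum_{k=1}^J2^{-k}\sum_{j=1}^kr_j\le n\varepsilon^2+2\sum_{j\ge1}2^{-j}r_j\le Cn\varepsilon^2 .
$$

Let $a_k=\min\{\lambda_k|F-F_k|,1\}$, so that $\mathbb E\mu[a_k^2]=\delta_k$. Pointwise,

$$
\lambda_k|\Delta_k|\le3(a_k+a_{k-1}).
$$

This is immediate if $a_k$ or $a_{k-1}$ equals $1$. Otherwise the triangle inequality bounds the left-hand side by $a_k+2a_{k-1}$. Using (5) again,

$$
|h|\le\frac3\varepsilon,\qquad\mathbb E\mu[h^2]=\sum_{k=1}^J2^k\,\mathbb E\mu[\Delta_k^2]\le\frac{18}{\varepsilon^2}\sum_{k=1}^J2^{-k}(\delta_k+\delta_{k-1})\le C. \tag{6}
$$

The term $\chi/q$ does not depend on $z$. Hence $K\le6/\varepsilon$ and $V\le C$.

*3) Bias at test points.* Let $G=\sum_{k=1}^J\Delta_k$ and $g_S=\mathbb E[G\mid S]$. Then $g_S=\mathbb E[h(\cdot,\hat W)\mid S]$, and the bias is

$$
u_S:=\ell_S-\hat\ell_S=f_S-g_S .
$$

Fix $z$. Let $\kappa$ be the first $k\in\{1,\dots,J\}$ with $a_k(z)=1$, or $J+1$ if there is none. For $0\le k<\kappa$ we have $|F(z)-F_k(z)|\le1/\lambda_k$. For $k=0$, this uses $|F|\le1\le1/\varepsilon$.

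It follows that $|F_k(z)-F_{k-1}(z)|\le3/\lambda_k$ for $1\le k<\kappa$. No truncation occurs at these levels, so their corrections sum to $F_{\kappa-1}(z)$. Therefore

$$
|F(z)-G(z)|\le\frac1{\lambda_{\kappa-1}}+\sum_{k\ge\kappa}\frac3{\lambda_k}=\frac8{\lambda_\kappa}\le\frac8{\lambda_{J+1}}+8\sum_{k=1}^J\frac{a_k(z)^2}{\lambda_k}.
$$

Combining this with (3), (5) and Jensen's inequality gives

$$
\mathbb E\,\mu|u_S|\le\varepsilon+4\varepsilon+\frac8\varepsilon\sum_{k\ge1}2^{-k}\delta_k\le C\varepsilon. \tag{7}
$$

*4) Bias at training points.* The code was fitted under $\mu$ only, so the training points need a separate argument. Let $\tau$ and $Z'\sim\mu^{\otimes n}$ be independent of each other and of $S$. Set $Y_i=Z_i$ if $\tau_i=1$, and $Y_i=Z_i'$ otherwise. Then $(Y,\tau)$ is a signed sample, and

$$
\mathbb E\sum_i\tau_i|u_S(Y_i)|=\frac n2\,\mathbb E\big[\mu_S|u_S|-\mu|u_S|\big],\qquad\mathbb E\sum_if_S(Y_i)=-\frac n2\,\overline{\mathrm{gen}} .
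$$

Lemma 4, with $X_i=u_S(Y_i)$, gives a signed sample $(Y,\sigma)$ such that

$$
\frac n2\,\mathbb E\big[\mu_S|u_S|-\mu|u_S|\big]\le\mathbb E\sum_i\sigma_if_S(Y_i)-\mathbb E\sum_i\sigma_ig_S(Y_i). \tag{8}
$$

By Lemma 2, the first term on the right is at most $2n\Gamma+\frac n2|\overline{\mathrm{gen}}|\le3n\varepsilon$.

For the second term, generate $\hat W$ from $S$, conditionally independently of $(Y,\sigma)$. Then $I(Y,\sigma;\hat W)\le R$ and

$$
\mathbb E\sum_i\sigma_ig_S(Y_i)=\mathbb E\sum_i\sigma_ih(Y_i,\hat W).
$$

Apply Lemma 1 to the i.i.d. pairs $(Y_i,\sigma_i)$ and the centered function $\sigma_ih(Y_i,\hat w)$. By (6) and the bound on $R$, the last display is at most $Cn\varepsilon$ in absolute value.

Now (7) and (8) give $\mathbb E\mu_S|u_S|\le C\varepsilon$. Hence $D\le C\varepsilon$, and the right-hand side of (1) is at most $C\varepsilon$. Finally, $\max\{\Gamma,|\overline{\mathrm{gen}}|\}\le1$, so we may take $\varepsilon$ equal to this maximum, or let $\varepsilon\to0$ if it vanishes. ∎

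### D. Proof of Theorem 2

Fix a coupling $(S,S')$. Apply (2) with $s=S'$ and with $\pi$ the output distribution on $S$. The two penalties have the same expectation, so

$$
\mathbb E\mu_{S'}\ell_{S'}\le\mathbb E\mu_{S'}\ell_S+\alpha.
$$

Since also $\mathbb E\mu\ell_S=\mathbb E\mu\ell_{S'}$, we obtain $\mathbb E[\mu\ell_S-\mu_{S'}\ell_S]\le\overline{\mathrm{gen}}+\alpha$. The remaining assertions follow from Proposition 1 and Theorem 1. ∎

### E. Proofs of Corollaries 1–3

*1) Corollary 1.* If replacing one sample moves the output by at most $\gamma$, the usual exchange argument [4] gives $|\overline{\mathrm{gen}}|\le\gamma$.

For GD we follow [6]. Let $\gamma_t$ be the distance between the iterates on two samples that differ in one point. Projections are nonexpansive and subgradients are monotone, so

$$
\gamma_{t+1}^2\le\gamma_t^2+4\eta\gamma_t/n+4\eta^2.
$$

Summing gives $\max_{t\le T}\gamma_t\le4\eta T/n+2\eta\sqrt T=6/\sqrt n$.

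The standard subgradient analysis, with the suffix argument of [22] for the last iterate (see also [7]), bounds the optimization error of either output by

$$
\frac1{2\eta T}+\frac\eta2(2+\log T)\le\frac2{\sqrt n}.
$$

By Theorem 2, we may apply Theorem 1 with $\varepsilon=\min\{1,8/\sqrt n\}$.

For part ii, the minimizers $w,w'$ on two neighboring samples satisfy $\lambda\|w-w'\|^2\le2\|w-w'\|/n$. Thus $|\overline{\mathrm{gen}}|\le2/(\lambda n)$, and Theorem 2 applies with $\alpha=0$.

*2) Corollary 2.* Symmetrization bounds both $\mathbb E\sup_w(\mathcal L-\hat{\mathcal L})$ and $\mathbb E\sup_w(\hat{\mathcal L}-\mathcal L)$ by $2\mathfrak R_n$. Hence $\max\{\Gamma,|\overline{\mathrm{gen}}|\}\le2\mathfrak R_n$. For generalized linear losses, the contraction principle gives $\mathfrak R_n\le1/\sqrt n$.

*3) Corollary 3.* Take $\xi$ as in the proof of Proposition 1 and $\lambda=\varepsilon/6$. Average (9) below over $\hat w\sim P_{\hat W}$ and apply Markov's inequality in $S$. The Donsker–Varadhan inequality with $P_{\hat W|S}$ then bounds $\mu\hat\ell_S-\mu_S\hat\ell_S$ by the last two terms of the statement. Replacing $\hat\ell_S$ by $\ell_S$ adds the first term. The expectation is

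$$
D+\frac{\varepsilon V}6+\frac{6(R+\log(1/\delta))}{n\varepsilon}\le C\varepsilon.
$$

∎

### F. Proof of Lemma 1

For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence, for $|\lambda|\le1/K$ and each fixed $\hat w$,

$$
\mathbb E\exp\Big(\lambda\sum_i\xi(Y_i,\hat w)-n\lambda^2\,\nu[\xi(\cdot,\hat w)^2]\Big)\le1. \tag{9}
$$

The Donsker–Varadhan inequality gives $\lambda\,\mathbb E\sum_i\xi(Y_i,\hat W)\le R+n\lambda^2V$. Take $|\lambda|=\min\{1/K,\sqrt{R/(nV)}\}$, with either sign. Degenerate cases follow by taking limits. ∎

### G. Proof of Lemma 2

Let $Y'\sim\mu^{\otimes n}$ be independent of everything else. Set $S_i'=Y_i$ if $\sigma_i=-1$, and $S_i'=Y_i'$ otherwise. Then $S'\sim\mu^{\otimes n}$. Since $\mu f_S=0$, the fresh points contribute zero in expectation, and

$$
n\Gamma\ge-\mathbb E\sum_if_S(S_i')=\mathbb E\sum_i\frac{\sigma_i-1}2\,f_S(Y_i).
$$

∎

### H. Proof of Lemma 3

*1) A coding bound.* For any vector-valued function $v$,

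$$
\Phi_k(X)\le H(v(X))+4\,\mathbb E\rho_k(X,v(X)). \tag{10}
$$

To see this, restrict the inner expectation in $\Phi_k$ to the event $v(X')=v(X)$. The probability of this event contributes the entropy. Conditionally on it, apply Jensen's inequality and $\rho_k(x,x')\le2\rho_k(x,v)+2\rho_k(x',v)$.

*2) Blocks.* Let $\mathbf X\in\mathbb R^{nm}$ consist of $m$ independent copies of $X$. Since $\rho_k$ is additive over blocks, $\Phi_k(\mathbf X)=m\Phi_k(X)$.

By linear programming duality, there are functions $\varphi,\psi$ with $\langle\sigma,x\rangle\le\varphi(\sigma)+\psi(x)$ on the two supports and $\mathbb E\varphi(\sigma)+\mathbb E\psi(X)=\beta(X)$. For $\theta>0$, let

$$
\mathcal T=\Big\{(x^1,\dots,x^m)\in(\mathrm{supp}\,X)^m:\ \frac1m\sum_{l=1}^m\psi(x^l)\le\mathbb E\psi(X)+\theta\Big\}.
$$

Then $b(\mathcal T)\le m(\beta(X)+\theta)$. By the law of large numbers, $p_m:=\mathbb P(\mathbf X\notin\mathcal T)\to0$.

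*3) A codebook size for each sequence.* Apply Theorem A to $\mathcal T$. For $t\in\mathcal T$, put $e_j=\mathrm{dist}_2(t'',\mathcal N_j)$. Let $j_k(t)$ be the least $j\ge0$ with $4^ke_j^2\le2^j$, and let $v_k(t)$ be a point of $\mathcal N_{j_k(t)}$ nearest to $t''$. For $t\notin\mathcal T$, put $j_k(t)=0$ and let $v_k(t)$ be a fixed point of $\mathcal N_0$.

Give each point of $\mathcal N_j$ the weight $2^{-j-1}2^{-2^j}$. These weights sum to at most one, and $j+1\le2^j$. Hence $H(v_k(\mathbf X))\le2\,\mathbb E\,2^{j_k(\mathbf X)}$.

The distortion $\rho_k(t,v_k(t))$ is always at most $nm$. For $t\in\mathcal T$, it is also at most $2\rho_k(t',0)+2\cdot2^{j_k(t)}$. Thus (10) gives, with $t=\mathbf X$,

$$
m\Phi_k(X)\le10\,\mathbb E\,2^{j_k(t)}+8\,\mathbb E\big[\rho_k(t',0)\mathbf 1\{t\in\mathcal T\}\big]+4nm\,p_m. \tag{11}
$$

*4) Summation.* Splitting each coordinate's series at $2^k|t_i'|=1$ gives

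$$
\sum_{k\ge0}2^{-k}\rho_k(t',0)\le4\|t'\|_1 .
$$

If $j_k(t)=j\ge1$, minimality gives $2^{-k}<2^{-(j-1)/2}e_{j-1}$. The sum of $2^{-k}$ over all such $k$ is at most twice this bound. Therefore, for $t\in\mathcal T$,

$$
\sum_{k\ge0}2^{-k}2^{j_k(t)}\le2+4\sum_{j\ge0}2^{j/2}e_j .
$$

For $t\notin\mathcal T$, the left-hand side equals $2$. Summing (11) and using Theorem A,

$$
m\sum_{k\ge0}2^{-k}\Phi_k(X)\le20+40\,C_0\,m(\beta(X)+\theta)+8nm\,p_m .
$$

Divide by $m$, let $m\to\infty$, and then let $\theta\to0$. ∎

### I. Proof of Lemma 4

We replace the signs one at a time. Suppose that $(\sigma_1,\dots,\sigma_{i-1},\tau_i,\dots,\tau_n)$ is uniform and independent of $Y$. Let $\mathcal G$ be generated by $Y$ and all these signs except $\tau_i$, and let $M$ be a conditional median of $X_i$ given $\mathcal G$.

Set $\sigma_i=\mathrm{sign}(X_i-M)$, breaking ties with fresh randomness so that $\mathbb P(\sigma_i=1\mid\mathcal G)=1/2$. The new sign vector is again uniform and independent of $Y$. Both $\sigma_i$ and $\tau_i$ have conditional mean zero given $\mathcal G$, so

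$$
\mathbb E[\sigma_iX_i]=\mathbb E|X_i-M|\ge\mathbb E\big[\tau_i(|X_i|-|M|)\big]=\mathbb E\big[\tau_i|X_i|\big].
$$

Summing over $i$ proves the lemma. ∎
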